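# Minimal thermodynamic cost of learning from a multilayer teacher with a Gaussian first layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that learns a rule must produce entropy. Goldt and Seifert bounded this cost for linearly separable rules and left multilayer networks open. Here, we treat every binary-output teacher that passes $N$ uniform binary inputs through a Gaussian first layer, whatever its width and whatever layers follow. For $N\to\infty$, we determine the optimal trade-off between entropy production and generalisation error, up to time-sharing between protocols. The formula holds uniformly in width and depth. It is attained by slow batch learning with unrestricted forces and many examples per input. Among rules with unbiased labels, the linear rule turns out to be the cheapest: a fixed error $\epsilon<1/2$ costs at least $N\ln(1/\sin\pi\epsilon)-o(N)$, and a noise-free rule approaches this value only if it is nearly linear. At fixed error, with unbiased labels and predictions, the limiting thermodynamic efficiency is therefore bounded by $4/\pi^2$ instead of $1$, and this constant is sharp.

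## I. Introduction

An organism that predicts its environment has to store a model of it in fluctuating physical degrees of freedom. The second law puts a price on that model. It is natural to ask how the price depends on the rule being learnt, and whether some complicated rule might be cheaper than every simple one.

Stochastic thermodynamics [1] was applied to neural learning by Goldt and Seifert [2,3]. In Ref. [3], they considered a perceptron with $N$ weights learning from a perceptron teacher. They showed, for $N=1$ and $N\to\infty$, that the information which a prediction carries about the true label is at most the entropy production of one weight. They left both the optimisation of the resulting efficiency and the extension to hidden layers as open problems.

Later work has tightened the second law for learning subsystems [4], derived speed limits [5], and estimated the costs of linear regression [6] and of physical deep networks [7]. In learning theory, rate-distortion bounds are known for particular parametric models and families of networks [8,9]. Closest to our method in spirit is the deep Gaussian equivalence principle, conjectured in Ref. [10] and proved in Ref. [11]. It reduces random deep networks with smooth odd activations to a generalised linear model when the number of examples is proportional to the widths. To our knowledge, none of these works gives the minimal cost for a general multilayer teacher, or identifies the cheapest rule.

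In this paper, we do both for uniform binary inputs and a Gaussian first layer, in the limit $N\to\infty$. The minimal cost is obtained up to time-sharing, and the cheapest rule is identified among those with unbiased labels. The difficulty is that the teacher may have far more than $N$ hidden units and may depend on them arbitrarily roughly, so that no central limit theorem applies. We show that a student producing $O(N)$ entropy can nevertheless exploit, to any fixed accuracy, only a bounded number of linear combinations of the hidden fields. Borell's noise stability inequality [12] then singles out the perceptron.

Sections II and III define the model and its cost. We give the general formula in Sec. IV, compare all unbiased rules in Sec. V and solve the wide committee machine in Sec. VI. Section VII concludes, and the appendices contain the proofs.

## II. Teachers of arbitrary width and depth

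Inputs $\xi$ are uniform on $\{\pm1\}^N$, and we write $e=\xi/\sqrt N$. The first layer of the teacher is a $K\times N$ matrix $T$ of independent standard normal weights. For each input, the vector of hidden fields $x=Te$ is standard normal in $\mathbb R^K$. The true label $\sigma_T=\pm1$ has conditional mean

$$\mathbb E[\sigma_T\,|\,T,\xi]=f(Te).\tag{1}$$

The *rule* $f:\mathbb R^K\to[-1,1]$ is any measurable function and stands for all the later layers. Both $K$ and $f$ may depend on $N$, and the student may know $f$. The perceptron of Ref. [3] has $K=1$ and $f=\operatorname{sgn}$.

Throughout, $z$ denotes a standard normal vector and $\|\cdot\|_p$ the Gaussian $L^p$ norm. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. A rule is *unbiased* if $\mathbb Ef(z)=0$, as is the case for every odd network, and *noise-free* if $|f|=1$.

The student has any finite number of weights $w$ and any architecture. Its prediction $\sigma=\pm1$ has conditional mean $g_w(\xi)\in[-1,1]$. On a fresh input, the generalisation error $\epsilon=\Pr(\sigma\ne\sigma_T)$ obeys

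$$1-2\epsilon=\mathbb E[g_w(\xi)f(Te)].\tag{2}$$

## III. Dynamics and entropy production

We set temperature, mobility and $k_B$ to one. The weights start in equilibrium in the potential $|w|^2/2$ and evolve up to a time $\tau$ according to

$$\dot w=F(w,\mathcal D,t)+\zeta(t),\qquad \langle\zeta_n(t)\zeta_{n'}(t')\rangle=2\delta_{nn'}\delta(t-t').\tag{3}$$

Here $\mathcal D$ consists of $P$ independent labelled examples, with $P$ arbitrary. Online learning is the special case in which $F$ uses one example at a time. Following Ref. [3], the cost is

$$\Sigma=\sum_n[\Delta S(w_n)+\Delta Q_n],\tag{4}$$

where $\Delta S(w_n)$ is the change in the marginal entropy of a weight and $\Delta Q_n$ is its mean dissipated heat.

We admit every force for which these terms are finite and the usual second law [1] holds for each fixed $\mathcal D$. Averaged over $\mathcal D$, this law reads $\Delta Q+S(w|\mathcal D)-S(w(0))\ge0$. The initial weights are independent and entropy is subadditive, so

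$$\Sigma\ge I(\mathcal D:w)\ge I(T:w).\tag{5}$$

A *learner* is a choice of $P$, of an admissible force and of a readout $g$. Our lower bounds use the dynamics only through Eq. (5).

The bound of Ref. [3] extends at once to all $N$ and all our teachers. Since $\mathbb E\,ee^{\top}=\mathbb 1/N$, the entropic form of the geometric Brascamp–Lieb inequality [13] states that, for any law of a $K\times N$ matrix $A$,

$$\mathbb E_\xi\, D_{\rm KL}(Ae\,\|\,z)\le D_{\rm KL}(A\,\|\,T)/N.$$

Apply this to the law of $T$ given $w$. As $x$ is independent of $\xi$, data processing gives $I(\sigma_T:\sigma)\le I(x:w,\xi)\le I(T:w)/N$. Hence

$$\eta\equiv\frac{I(\sigma_T:\sigma)}{\Sigma/N}\le1.\tag{6}$$

For a student with $N$ equivalent weights, $\eta$ is the efficiency of Goldt and Seifert. We now ask how far Eq. (6) can be improved.

## IV. The minimal cost of a rule

For a symmetric $K\times K$ matrix with $0\preceq\Lambda\preceq\mathbb 1$, define the smoothed rule

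$$U_\Lambda f(y)=\mathbb Ef\big(\Lambda y+\sqrt{\mathbb 1-\Lambda^2}\,z\big).\tag{7}$$

We abbreviate $U_{r\mathbb 1}$ by $U_r$. This operator multiplies the Hermite component of degree $d$ by $r^d$. To each $\Lambda\prec\mathbb 1$ we assign an accuracy and a cost,

$$a_f(\Lambda)=\|U_\Lambda f\|_1,\qquad c(\Lambda)=-\tfrac12\ln\det(\mathbb 1-\Lambda^2),\tag{8}$$

and for $\lambda>0$ we put

$$\Psi_f(\lambda)=\sup_\Lambda\,[a_f(\Lambda)-\lambda c(\Lambda)].\tag{9}$$

**Result 1.** *(i) For each $\lambda>0$ there is a sequence $\delta_N\to0$, independent of $K$ and $f$, such that every learner obeys*

$$1-2\epsilon-\lambda\Sigma/N\le\Psi_f(\lambda)+\delta_N.\tag{10}$$

*This remains true for any random variable $w$, with $I(T:w)$ in place of $\Sigma$.*

*(ii) For all $N$, $P$, $f$, $\Lambda\prec\mathbb 1$ and $\delta>0$, there is a batch learner with*

$$\Sigma\le Nc(\Lambda)+\delta,\qquad |1-2\epsilon-a_f(\Lambda)|\le\sqrt{2Nc(\Lambda)/P}.\tag{11}$$

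The supremum of the left-hand side of Eq. (10) over all learners is thus $\Psi_f(\lambda)+o(1)$. This fixes the convex hull of the attainable errors and costs, which is the region reached by choosing a protocol at random. The number of examples needed in (ii) is of order $N$ for bounded $c(\Lambda)$, however large the teacher. Parts (i) and (ii) are proved in Appendices C and D.

Part (i) rests on a criterion for when a function cannot be learnt at all. We measure how the mean of $h$ responds to a shift of the hidden fields,

$$\|h\|_*=\sup_{|v|\le1}|\mathbb Eh(z+v)|.\tag{12}$$

**Result 2.** *For all $C,\delta>0$ there are $\gamma>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $K$ be arbitrary and let $h:\mathbb R^K\to[-1,1]$ satisfy $\|h\|_*\le\gamma$. Then every random variable $w$ with $I(T:w)\le CN$ and every readout obey*

$$|\mathbb E[g_w(\xi)h(Te)]|\le\delta.\tag{13}$$

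The proof is in Appendices A and B. The criterion is also necessary. Suppose that $|\mathbb Ef(z+v)|\ge\gamma$ with $|v|\le1$, and let $\Lambda$ be half the projector onto a line containing $v$. Then $\mathbb EU_\Lambda f(z+2v)=\mathbb Ef(z+v)$, and Cauchy–Schwarz gives

$$\gamma^2\le\exp(4)\,\|U_\Lambda f\|_2^2\le\exp(4)\,a_f(\Lambda),$$

while $c(\Lambda)=\frac12\ln\frac43$. A sequence of rules can therefore be predicted with a fixed advantage at cost $O(N)$ precisely when $\|f\|_*$ stays bounded away from zero.

## V. The linear rule is the cheapest

Equation (10) compares rules of all architectures on the same scale. Appendix E uses it to prove the following.

**Result 3.** *Fix $0<\epsilon_0<1/2$. For every sequence of unbiased rules and of learners with $\limsup_{N\to\infty}\epsilon\le\epsilon_0$,*

$$\liminf_{N\to\infty}\frac{\Sigma}{N}\ge c_*(\epsilon_0)\equiv\ln\frac1{\sin\pi\epsilon_0}.\tag{14}$$

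*For the perceptron, equality is attained by batch learning with $P/N\to\infty$. Conversely, if the rules are noise-free and $\Sigma/N\to c_*(\epsilon_0)$, then there are unit vectors $u$ such that $\|f-\operatorname{sgn}(u\cdot x)\|_1\to0$.*

No choice of width, depth or activation functions can thus lower the cost. Moreover, the cost per input diverges as $\epsilon_0\to0$, whereas Eq. (6) never demands more than $\ln2$.

If labels and predictions are both unbiased, then $I(\sigma_T:\sigma)=\ln2-S(\epsilon)$, with $S$ the binary entropy. Whenever $\epsilon\to\epsilon_0\in(0,1/2)$, we obtain

$$\limsup_{N\to\infty}\eta\le\frac{\ln2-S(\epsilon_0)}{\ln(1/\sin\pi\epsilon_0)}<\frac4{\pi^2}.\tag{15}$$

To check the last step, put $a=1-2\epsilon_0$. The numerator is $\sum_{j\ge1}a^{2j}/[2j(2j-1)]$. The denominator is

$$-\sum_{l\ \rm odd}\ln(1-a^2/l^2)\ge\frac{\pi^2a^2}8+\sum_{j\ge2}\frac{a^{2j}}j,$$

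and the two series can be compared term by term.

The perceptron attains the first inequality in Eq. (15), and the ratio tends to $4/\pi^2$ as $\epsilon_0\to1/2$. This number already appears in Ref. [3], in a small-overlap expansion for a perceptron with Gaussian statistics. Equation (15) shows that it is the optimal constant for the entire class.

## VI. Learning from a wide committee machine

As an example, take $f_K(x)=\operatorname{sgn}\sum_k\operatorname{sgn}x_k$ with $K$ odd, and let $K\to\infty$ with $N$ at any rate. Put $\kappa=\sqrt{2/\pi}$ and $u=(1,\dots,1)/\sqrt K$. We compare $f_K$ with the noisy perceptron

$$f_\infty(x)=\mathbb E\operatorname{sgn}\big(\kappa\,u\cdot x+\sqrt{1-\kappa^2}\,z_0\big),$$

where $z_0$ is a standard normal scalar.

For $x=z+v$ with $|v|\le1$, the sum $K^{-1/2}\sum_k\operatorname{sgn}x_k$ has mean $\kappa\,u\cdot v+O(K^{-1/2})$ and variance $1-O(1/K)$. The Berry–Esseen theorem gives $\|f_K-f_\infty\|_*=O(K^{-1/2})$. By Result 2, a student with $\Sigma=O(N)$ has the same error on both rules, up to $o(1)$.

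The rule $f_\infty$ depends on the single field $u\cdot x$, and for a scalar $\Lambda=\rho$ its accuracy is $(2/\pi)\arcsin\kappa\rho$. Eliminating $\rho$ gives the cost

$$c_\infty(\epsilon)=-\tfrac12\ln\Big(1-\frac\pi2\cos^2\pi\epsilon\Big),\qquad \epsilon>\epsilon_c\equiv\frac{\arccos\kappa}{\pi}\approx0.206.\tag{16}$$

This function is convex, because the argument of the logarithm is proportional to $\sin\pi(\epsilon-\epsilon_c)\sin\pi(\epsilon+\epsilon_c)$. The tangent argument of Appendix E therefore makes it a lower bound on the limiting cost per input. It is attained through Eq. (11) with $\Lambda=\rho uu^\top$, since the central limit theorem gives $\liminf a_{f_K}(\Lambda)\ge(2/\pi)\arcsin\kappa\rho$.

Equation (16) is hence the exact minimal cost for $\epsilon_c<\epsilon<1/2$, and any error $\epsilon\le\epsilon_c$ forces $\Sigma/N\to\infty$. A plateau in the error is familiar from replica calculations with $O(N)$ examples [14]. Here it persists with unlimited data, as long as the entropy production is $O(N)$.

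The cost in Eq. (16) does not grow with $K$. For a student with $KN$ weights, the mean cost per weight can vanish while $I(\sigma_T:\sigma)$ stays positive. In multilayer networks, the bound of Ref. [3] must therefore be read per input, as in Eq. (6).

## VII. Concluding perspectives

For uniform binary inputs and a Gaussian first layer, we have found the convexified minimal cost of learning any binary rule, and we have shown that the perceptron is the cheapest unbiased one.

The lower bounds survive if the later layers are random, independent of $T$ and unknown to the student. In that case $\Sigma\ge I(T:w|f)$, and Eq. (10) can be averaged over $f$. Equation (14) follows if each realisation is unbiased.

Our results have three limitations. We give no rate for $\delta_N$, so Eq. (15) says nothing about advantages $1/2-\epsilon$ that vanish with $N$. The optimal protocol is slow, uses all examples at once and involves posterior averages that may be hard to compute. We do not claim that the online algorithms of Ref. [3] approach it. Finally, costs between $N$ and the total number of teacher weights are not resolved. The price of leaving the plateau of Sec. VI would be a natural next question.

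## Appendix A: Derivation of inequality (13)

Write $h=2h'+U_rh$, where $h'=(h-U_rh)/2$ satisfies $|h'|\le1$. We bound the two parts separately. All constants and error terms are independent of $K$, $h$ and the joint law of $T$ and $w$.

### 1. The rapidly varying part

Fix an integer $L$ and draw $J=LN$ test inputs $\xi^i=\sqrt N e_i$, independently of $(T,w)$. By Appendix B, there are $0<\theta\le1/4$ and $B\ge1$, depending only on $L$, such that with probability tending to one

$$\theta|b|\le\Big|\sum_ib_ie_i\Big|\le B|b|\tag{A1}$$

for all $b$ with at most $N/2$ non-zero entries. The variable

$$X=\frac1J\sum_ig_w(\xi^i)\,h'(Te_i)$$

has mean $\mathbb E[g_w(\xi)h'(Te)]$. Fix test inputs obeying (A1), and let $m$ be the largest even integer not exceeding $N/2$. We first bound $\mathbb EX^m$ when $T$ and $w$ are independent.

Each term of $X^m$ involves at most $m$ distinct indices. Their Gram matrix $G$ satisfies $\theta^2\mathbb 1\preceq G\preceq B^2\mathbb 1$. With $s=\sqrt{1-\theta^2}$, the corresponding fields can thus be represented as

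$$Te_i=\theta z_i+sy_i.$$

Here the $z_i$ are standard normal and independent of each other and of the $y_i$. Each $y_i$ is standard normal, and their joint covariance is $s^{-2}(G-\theta^2\mathbb 1)\otimes\mathbb 1\preceq p\mathbb 1$, with $p=2B^2$.

Integrate out the $z_i$. An index that occurs once contributes $U_sh'(y_i)$, and all other factors are at most one in modulus. We now use the Gaussian Hölder inequality [15]: jointly Gaussian standard normal vectors with joint covariance $\preceq p\mathbb 1$ obey $\mathbb E\prod_i|H_i(y_i)|\le\prod_i\|H_i\|_p$ for any functions $H_i$. Since $|U_sh'|\le1$ and $p\ge2$, a term with $j$ indices occurring once has expectation at most $\beta^j$ in modulus, where

$$\beta=\|U_sh'\|_2^{2/p}\le\Big[(1-r)\max_d\,d\,s^d\Big]^{2/p}.$$

If $j<m/2$, then more than $m/4$ positions repeat an earlier index. The fraction of such terms is at most $2^m(m/J)^{m/4}\le2^mL^{-m/4}$. Hence

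$$(\mathbb EX^m)^{1/m}\le\sqrt\beta+2L^{-1/4}.$$

Choose first $L$, and then $r<1$, so that the right-hand side is at most $\delta\exp(-3C/\delta)$. By Markov's inequality, the event $|X|>\delta$ has probability $\pi_0\le\exp(-3Cm/\delta)$ under the product law.

By data processing, its probability under the true law is at most $[I(T:w)+\ln2]/\ln(1/\pi_0)$. This is below $\delta$ for large $N$. As $|X|\le1$, we conclude that

$$|\mathbb E[g_w\,2h'(Te)]|\le4\delta+o(1).\tag{A2}$$

### 2. The smooth part

Expand $h=\sum_dh_d$ in Hermite components, $h_d(x)=\langle R_d,{:}x^{\otimes d}{:}\rangle$. Here the colons denote the Wick product, and the symmetric tensors $R_d$ obey $d!\,|R_d|^2=\|h_d\|_2^2\le1$.

Choose $d_0$ with $r^{d_0}\le\delta$. The components of $U_rh$ above degree $d_0$ contribute at most $\delta$, and the constant component at most $\gamma$. It remains to treat each $1\le d\le d_0$.

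For a unit vector $v$,

$$\mathbb Eh(z+tv)=\sum_dR_d(v,\dots,v)\,t^d .$$

The coefficients are bounded by $1/\sqrt{d!}$, so these entire functions of $t$ lie in a fixed compact family. They are bounded by $\gamma$ on $[-1,1]$. Compactness and the identity theorem give

$$|R_d(v,\dots,v)|\le\gamma_d|v|^d\quad\text{for all }v,\tag{A3}$$

where $\gamma_d$ depends only on $d$ and $\gamma$, and tends to zero with $\gamma$.

For a $K\times N$ matrix $A$ with columns $A_n$, define

$$\Pi(A,\xi)=N^{-d/2}\sum_{n_1,\dots,n_d\ \rm distinct}R_d(A_{n_1},\dots,A_{n_d})\,\xi_{n_1}\cdots\xi_{n_d}.$$

As a function of $T$, $h_d(Te)$ is the Wick polynomial with kernel $R_d\otimes e^{\otimes d}$. Deleting the entries with a repeated column index gives $\Pi(T,\xi)$ and removes at most a fraction $d^2/N$ of the squared norm. Thus

$$\mathbb E[h_d(Te)-\Pi(T,\xi)]^2\le d^2/N,\qquad \mathbb E\,\Pi(T,\xi)^2\le1.$$

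It therefore suffices to bound $\mathbb EY(T)$, where

$$Y(A)=\mathbb E_\xi[g_w(\xi)\Pi(A,\xi)]=N^{-d/2}\,\Gamma(A,\dots,A).$$

The symmetric tensor $\Gamma$ depends on $w$. Its entries are those of $R_d$ times the Walsh coefficients $\hat g_w(\{n_1,\dots,n_d\})$, and they vanish if two column indices coincide. Parseval's identity gives $|\Gamma|^2\le d!\,|R_d|^2\le1$.

Talagrand's inequality [16] states that any law can be coupled to the standard Gaussian with mean squared distance at most twice its relative entropy. Applying it given $w$, we can write

$$T=Z+A,\qquad\mathbb E|A|^2\le2CN,$$

with $Z$ standard normal and independent of $w$. By Cauchy–Schwarz, the event $|A|^2>MN$ contributes at most $\sqrt{2C/M}$ to $|\mathbb EY(T)|$. On its complement,

$$|Y(T)-Y(A)|\le\sum_{j=1}^d\binom dj N^{-j/2}M^{(d-j)/2}\,|\Gamma(Z^{\otimes j},\cdot)|.$$

Since $Z$ is independent of $\Gamma$, and $\Gamma$ has no diagonal entries, $\mathbb E|\Gamma(Z^{\otimes j},\cdot)|^2\le j!$. The right-hand side thus has mean $O(N^{-1/2})$.

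Finally, $\Pi(A,\cdot)$ is the Walsh component of degree $d$ of the function $\xi\mapsto R_d(Ae,\dots,Ae)$. For $|A|^2\le MN$, Eq. (A3) and the inequalities of Khintchine and Minkowski give

$$|Y(A)|\le\gamma_d\,(\mathbb E_\xi|Ae|^{2d})^{1/2}\le\gamma_d\,(2dM)^{d/2}.$$

Choose $M$ large and then $\gamma$ small, so that the components of degree at most $d_0$ contribute at most $2\delta+o(1)$ in total. Together with (A2), this bounds the left-hand side of Eq. (13) by $8\delta$ for large $N$. Renaming $\delta$ proves Result 2.

## Appendix B: Conditioning of the test inputs

We prove (A1) by the decomposition into compressible and spread vectors of Rudelson and Vershynin [17]. Let $E$ be the $N\times LN$ matrix with columns $e_i$.

Two standard facts hold with probability tending to one. First, the operator norm of $E$ is at most a constant $B\ge1$. Second, there is $\nu>0$ such that $|Eb|\ge|b|/2$ for all $b$ with at most $\nu N$ non-zero entries [18]. Both constants depend only on $L$.

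Let $b$ be a unit vector with at most $N/2$ non-zero entries. Obtain $b'$ by deleting its $\lfloor\nu N\rfloor$ largest entries in modulus, so that the entries of $b'$ are $O(N^{-1/2})$. If $|b'|\le1/(8B)$, then $|Eb|\ge7/16-1/8>1/4$. Otherwise, call $b$ spread.

For fixed spread $b$, the $N$ sums $\sum_ib_i\xi^i_n$ are independent. Condition on the deleted terms and apply the Berry–Esseen theorem to the others. For large $N$, each sum lies in $[-4\theta,4\theta]$ with probability at most $32B\theta$. If $|Eb|\le2\theta$, at least $3N/4$ of the sums do so. For $32B\theta<1$, this gives

$$\Pr(|Eb|\le2\theta)\le2^N(32B\theta)^{3N/4}.$$

The spread vectors contain a $(\theta/B)$-net of size at most $2^{LN}(3B/\theta)^{N/2}$. The union bound over this net has the form $(\mathrm{const}\cdot\theta^{1/4})^N$, which tends to zero for small $\theta$. Every spread vector then obeys $|Eb|\ge2\theta-\theta$, proving (A1).

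## Appendix C: Derivation of inequality (10)

We prove the version with $I(T:w)$. Since $\Psi_f\ge0$, we may assume $I(T:w)\le N/\lambda$. Fix $\delta>0$, and take $\gamma<1$ from Result 2 with $C=1/\lambda$.

### 1. Reduction to finitely many fields

We use an energy increment argument, as in weak regularity lemmas and in the testing of low-dimensional functions [19]. For a subspace $V\subset\mathbb R^K$, let $f_V$ be the conditional mean of $f(z)$ given the projection of $z$ on $V$.

We have $\mathbb Eh(z+v)=\mathbb E[h(z)\chi_v(z)]$, where $\chi_v=\exp(v\cdot z-|v|^2/2)$ obeys $\|\chi_v\|_2^2\le3$ for $|v|\le1$. Start from $V=\{0\}$. If $\|f-f_V\|_*>\gamma$, add to $V$ a vector $v$ that witnesses this. As $\chi_v$ depends only on the enlarged subspace, $\|f_V\|_2^2$ grows by more than $\gamma^2/3$. The process therefore stops with $k=\dim V\le3/\gamma^2$.

Put $\tilde f=U_{1-\gamma}f_V$. This function is Lipschitz with constant at most $\gamma^{-1/2}$. Moreover, $\mathbb E\tilde f(z+v)=\mathbb Ef_V(z+(1-\gamma)v)$, so Pinsker's inequality gives $\|f_V-\tilde f\|_*\le\gamma$. Result 2, applied to $(f-\tilde f)/2$, yields for large $N$

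$$|\mathbb E[g_w\,(f-\tilde f)(Te)]|\le2\delta.\tag{C1}$$

For $\Lambda$ acting on $V$ and extended by zero, $U_\Lambda\tilde f=U_{1-\gamma}U_\Lambda f$. Since $U_{1-\gamma}$ contracts $L^1$,

$$a_{\tilde f}(\Lambda)\le a_f(\Lambda).\tag{C2}$$

From now on, $T$ denotes the $k\times N$ projection of the first layer on $V$. This does not increase $I(T:w)$. The case $k=0$ is immediate, and the error terms below depend only on $k$ and $\gamma$.

### 2. Finitely many fields

We first weaken the posterior correlations by a small amount of side information [20]. Let $O_t=tT+\mathcal B_t$, with $\mathcal B$ an independent standard Brownian motion. Let $\mathcal C_t$ be the $kN\times kN$ covariance of $T$ given $(w,O_t)$. The standard identity

$$\frac{d}{dt}\mathbb E\operatorname{tr}\mathcal C_t=-\mathbb E|\mathcal C_t|^2$$

and $\mathbb E\operatorname{tr}\mathcal C_0\le kN$ provide a time $t\le N^{-1/2}$ with $\mathbb E|\mathcal C_t|^2\le kN^{3/2}$. Put $W=(w,O_t)$. Because $w$ and $O_t$ are independent given $T$,

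$$I(T:W)\le I(T:w)+k\sqrt N/2.\tag{C3}$$

Define

$$\bar T=\mathbb E[T|W],\qquad q=\bar T\bar T^\top/N,\qquad H=\mathbb E[TT^\top|W]/N,$$

and let $\omega=\|H-\mathbb 1\|_{\rm op}+1/N$. The law of large numbers gives $\mathbb E\omega\to0$. Set $\Lambda^2=q/(1+\omega)$. Then

$$0\preceq H-q\prec(1+\omega)(\mathbb 1-\Lambda^2),$$

so $\Lambda\prec\mathbb 1$. The matrix $H-q$ is the posterior covariance of a column of $T$, averaged over columns. The Gaussian maximum entropy bound and the concavity of $\ln\det$ imply

$$\frac{I(T:W)}N\ge-\tfrac12\mathbb E\ln\det(H-q)\ge\mathbb Ec(\Lambda)-\frac k2\,\mathbb E\omega.\tag{C4}$$

Next, we use the two-replica form of the conditional central limit theorem [21]. Let $T'$ be a conditionally independent copy of $T$ given $W$. For rows $i,j$,

$$\mathbb E\big[((T-\bar T)_i\cdot(T'-\bar T)_j)^2\,\big|\,W\big]\le|\mathcal C_t|^2,$$

$$\mathbb E\big[((T-\bar T)_i\cdot\bar T_j)^2\,\big|\,W\big]\le|\mathcal C_t|\,|\bar T_j|^2.$$

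Both bounds have mean $o(N^2)$. Hence $TT'^\top/N$, $T\bar T^\top/N$ and $T'\bar T^\top/N$ differ from $\Lambda^2$ by $o(1)$ in probability. Also, $TT^\top/N$ and $T'T'^\top/N$ tend to $\mathbb 1$.

Given $(T,T',W)$, the vector $(Te,T'e,\bar Te)$ is a sum of $N$ independent terms. Their third absolute moments add up to $O(N^{-1/2})$ on average, by Jensen's inequality for $\bar T$. Lyapunov's theorem shows that its bounded-Lipschitz distance from

$$\big(\Lambda y+\sqrt{\mathbb 1-\Lambda^2}\,z,\ \ \Lambda y+\sqrt{\mathbb 1-\Lambda^2}\,z',\ \ \Lambda y\big)$$

tends to zero in probability, where $y,z,z'$ are independent and standard normal.

The function $\phi(v)=\mathbb E\tilde f(v+\sqrt{\mathbb 1-\Lambda^2}\,z)$ is bounded by one and has the Lipschitz bound of $\tilde f$. Consequently,

$$\mathbb E\big(\mathbb E[\tilde f(Te)|W,\xi]-\phi(\bar Te)\big)^2=\mathbb E\big[(\tilde f(Te)-\phi(\bar Te))(\tilde f(T'e)-\phi(\bar Te))\big]\to0,$$

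because the last expression vanishes for the Gaussian vector. It follows that

$$\mathbb E[g_w\tilde f(Te)]\le\mathbb E|\phi(\bar Te)|+o(1)=\mathbb Ea_{\tilde f}(\Lambda)+o(1).$$

Combining this with (C1)–(C4) gives

$$1-2\epsilon-\lambda I(T:w)/N\le\mathbb E[a_f(\Lambda)-\lambda c(\Lambda)]+2\delta+o(1).$$

The expectation is at most $\Psi_f(\lambda)$, and $\delta$ is arbitrary. This proves Eq. (10).

## Appendix D: The optimal protocol

We drive the weights along a prescribed path of densities, as in escorted free energy simulations and stochastic interpolants [22]. The student has $K\times N$ weights.

Draw $T'$ from the posterior of the teacher given $\mathcal D$, so that $(T',\mathcal D)$ has the law of $(T,\mathcal D)$. With an independent standard normal matrix $Z$, put

$$X_t=\Lambda_tT'+\sqrt{\mathbb 1-\Lambda_t^2}\,Z,\qquad\Lambda_t=(t/\tau)\Lambda.$$

Let $p_t(w|\mathcal D)$ be the density of $X_t$ given $\mathcal D$. Choose the force

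$$F=v_t+\nabla\ln p_t,\qquad v_t(w,\mathcal D)=\mathbb E[\dot X_t\,|\,X_t=w,\mathcal D].$$

It depends on the teacher only through $\mathcal D$. Both terms are linear combinations of $w$ and $\mathbb E[T'|X_t=w,\mathcal D]$. The latter is smooth and grows at most linearly, because the likelihood of $\mathcal D$ is bounded. Equation (3) is therefore well posed.

The density $p_t$ starts at equilibrium and solves $\partial_tp=-\nabla\cdot(v_tp)$. This is the Fokker–Planck equation for $F$. Hence $(w(\tau),\mathcal D)$ has the law of $(X_\tau,\mathcal D)$, and the entropy balance reads

$$\Delta Q+S(w|\mathcal D)-S(w(0))=\int_0^\tau\mathbb E|v_t|^2dt\le\int_0^\tau\mathbb E|\dot X_t|^2dt=O(1/\tau).$$

Unconditionally, $X_\tau$ is standard normal. All $\Delta S(w_n)$ thus vanish, and $\Sigma=I(\mathcal D:w)+O(1/\tau)$. Data processing gives

$$I(\mathcal D:w)\le I(T':X_\tau)=Nc(\Lambda).$$

Taking $\tau$ large proves the first part of Eq. (11).

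For the readout, take $g_w(\xi)=\operatorname{sgn}U_\Lambda f(we)$, and let $\hat a=P^{-1}\sum_\mu\sigma_T^\mu g_w(\xi^\mu)$ be its accuracy on the training set. Given $T'$, the data are independent examples of the teacher $T'$ and are independent of $X_\tau$. Since $\mathbb E[f(T'e)|X_\tau,\xi]=U_\Lambda f(X_\tau e)$, we find $\mathbb E\hat a=a_f(\Lambda)$.

For a loss in $[-1,1]$ and $P$ independent examples, the bound of Xu and Raginsky [23] limits the mean difference between training and test loss to $\sqrt{2I(\mathcal D:w)/P}$. We apply it given the true teacher and use Jensen's inequality:

$$|\mathbb E\hat a-(1-2\epsilon)|\le\sqrt{2I(\mathcal D:w|T)/P}.$$

As $I(\mathcal D:w|T)\le I(\mathcal D:w)\le Nc(\Lambda)$, this proves the second part.

## Appendix E: Derivation of Result 3

We use Borell's inequality [12] in its functional form [24]. For $f,g:\mathbb R^K\to[-1,1]$ and $0\le\rho<1$, the value of $\mathbb E[g\,U_\rho f]$ does not decrease when $f$ and $g$ are replaced by functions $\operatorname{sgn}(x_1-t)$ and $\operatorname{sgn}(x_1-t')$ with the same respective means. For unbiased $f$ we have $t=0$, so

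$$\mathbb E[g\,U_\rho f]\le\mathbb E[\operatorname{sgn}(z_1-t')\,U_\rho\operatorname{sgn}(z_1)]\le\frac2\pi\arcsin\rho.\tag{E1}$$

For $\rho>0$, the second inequality is strict unless $t'=0$.

Given $\Lambda\ne0$, write its largest eigenvalue as $\rho=\cos\pi s$, with $0<s<1/2$. Since $U_\Lambda=U_{\Lambda/\rho}U_\rho$ and the first factor contracts $L^1$,

$$a_f(\Lambda)\le\|U_\rho f\|_1\le1-2s,\qquad c(\Lambda)\ge c_*(s).$$

These bounds on $a_f$ and $c$ also hold for $\Lambda=0$, with $s=1/2$.

The function $c_*$ is strictly convex and decreasing. With $\lambda=-2/c_*'(\epsilon_0)$, the expression $1-2s-\lambda c_*(s)$ therefore has its unique maximum at $s=\epsilon_0$. Thus

$$\Psi_f(\lambda)\le1-2\epsilon_0-\lambda c_*(\epsilon_0).\tag{E2}$$

Inserting this into Eq. (10) proves Eq. (14). Attainment follows from Eq. (11) with $f=\operatorname{sgn}$ and $\Lambda=\cos\pi\epsilon_0$.

Finally, suppose that $\Sigma/N\to c_*(\epsilon_0)$. By Eq. (10), the inequality (E2) is then asymptotically an equality. The largest eigenvalues of near-optimal $\Lambda$ must tend to $\rho_0=\cos\pi\epsilon_0$. As $U_\rho$ is continuous in the $L^2$ operator norm for $\rho<1$, it follows that

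$$\|U_{\rho_0}f\|_1\to a_0\equiv\frac2\pi\arcsin\rho_0.$$

Put $g=\operatorname{sgn}U_{\rho_0}f$. The strictness in (E1) forces $\mathbb Eg\to0$, so Borell's inequality gives $\limsup\mathbb E[gU_{\rho_0}g]\le a_0$. Since $U_{\rho_0}$ is a positive semidefinite operator,

$$\|U_{\rho_0}f\|_1^2\le\mathbb E[gU_{\rho_0}g]\;\mathbb E[fU_{\rho_0}f].$$

Together with (E1), this yields $\mathbb E[fU_{\rho_0}f]\to a_0$.

The dimension-free stability theorem of Mossel and Neeman [24] states that unbiased $\pm1$-valued functions with this property approach half-spaces in $L^1$. The half-spaces have measure tending to $1/2$, so they may be taken through the origin. This completes the proof.
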